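# Mixtures of Kernel Deformed Exponential Families Gain Three Orders of Approximation per Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attention averages a value function against a density, whose zeros mark locations to be ignored. Moreno et al. (2021) introduced kernel deformed exponential families as attention densities and showed that they are universal approximators. This seems to leave no reason to mix them. We show that mixing changes the approximation rate. For $s$-smooth densities on an interval that may vanish, mixtures of $H$ components with $n$ Gaussian inducing points each have worst-case $L^1$ error $n^{-\min\{s,3H\}+o(1)}$. This holds for kernel exponential families and for every deformation $\alpha\in(1,2)$ except $\alpha=3/2$. At $\alpha=3/2$ four components attain the rate $n^{-s}$ for every $s$, and at $\alpha=2$ one does. Equally spaced inducing points achieve these rates, and moving them within the interval cannot improve the exponent. We also find exact exponents for densities supported on disjoint intervals, and give bounds in every dimension.

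## 1 Introduction

Continuous attention (Martins et al., 2020; 2021) summarizes a signal by its expectation under a density on the time axis. There are two established ways to give this density several modes. Farinhas et al. (2021) mix Gaussians. Moreno et al. (2021) keep a single density and place a kernel expansion inside an exponential or a deformed exponential. They prove a universal approximation theorem without a rate, and leave open how to choose the number of inducing points.

These approaches have been treated as competitors. We ask what happens when they are combined. *Given a budget of inducing points, is it better to spend it on one kernel density, or to split it among a few and mix them?* One might expect a difference of at most a constant factor. When the target has zeros, however, each added component can improve the exponent of the rate.

We prove three results: 1) the worst-case exponent over smooth densities on an interval, in every $L^r$ norm and for all but one pair of deformation and mixture size; 2) the exponent for individual densities with power-type zeros and support edges; 3) bounds on the exponent in every dimension, matching within a factor of three.

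The lower bounds must allow components that overlap, alternate, and have huge negative scores wherever they are switched off. We handle this with Carleman's differential inequality, which limits the total range of scales that one component can serve. For the upper bounds, the difficulty is to refine near many clustered zeros at once. We use one-sided polynomial approximation guided by a Green function.

After reviewing earlier work, we define the mixtures and state the limit on a single component. We then give the approximation theorems and their meaning for attention, and close with what remains open. The longer proofs are in the appendices.

## 2 Related Work

**Exponential Families** The closest works are Moreno et al. (2021) and Barron and Sheu (1991). The former extends the approximation theorem of Sriperumbudur et al. (2017) from kernel exponential families (Canu and Smola, 2006) to the deformed case. The latter gives rates for one polynomial, spline or trigonometric exponential family. It assumes a smooth log-density, which excludes zeros.

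**Mixtures** Yang et al. (2018) observe that mixing softmaxes lifts a rank constraint on conditional distributions. Mendes and Jiang (2011) bound the error of mixtures of polynomial experts in terms of their number and degree. We instead study one density and a fixed number of components. Rudi and Ciliberto (2021) model densities by sums of squares of kernel expansions, and the same algebra explains our exception at $\alpha=3/2$.

**Approximation Near Zeros** It is classical that roots of nonnegative functions lose smoothness (Glaeser, 1963; see also Ray and Schmidt-Hieber, 2017), and that such singularities slow polynomial approximation (Bernstein, 1914). A limit on the rate of one component is therefore expected. Resolving a singularity through geometrically shrinking scales goes back at least to Newman (1964). Our local length scale follows Fefferman and Phong (1978) and Bony (2005). We also use the method of Carleman (1933) and almost analytic extensions (Dyn'kin, 1993).

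What is new, to our knowledge, is the dependence on the number of components: 1) a construction in which each component adds a fixed amount to the exponent, and 2) matching lower bounds.

## 3 Continuous Attention with Kernel Densities

Given a value function $V$ and an attention density $p$, the context is $c=\mathbb E_{T\sim p}[V(T)]$. We take locations in $[0,1]$, a uniform base measure, and the kernel $k(t,t')=\exp(-(t-t')^2/2\sigma^2)$ with fixed $\sigma>0$.

For $1\le\alpha\le2$, put $\beta=\alpha-1$ and write $\Lambda=\exp_{2-\alpha}$, that is,
$$
\Lambda(y)=\begin{cases}[1+\beta y]_+^{1/\beta},&\beta>0,\\ e^y,&\beta=0.\end{cases}
$$
This function is nondecreasing and Lipschitz on each half-line $(-\infty,C]$, and $1+y\le\Lambda(y)\le e^y$. Its inverse on $(0,\infty)$ is $(y^\beta-1)/\beta$, or $\log y$ when $\beta=0$.

A kernel density with inducing points $t_0,\dots,t_n\in[0,1]$ is
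$$
p_f=\Lambda(f-A_\alpha(f)),\qquad f=\sum_{l=0}^n\gamma_lk(\cdot,t_l),
$$
where the constant $A_\alpha(f)$ makes the integral one. The cases $\alpha=1$ and $\alpha=2$ are kernel softmax and kernel sparsemax. We call any function $F=\text{constant}+f$ a *score*.

### 3.1 Mixture Model

An $H$-component mixture is $\sum_{i=1}^H\pi_ip_{f_i}$, where $\pi$ is a probability vector. The following is a form of Lemma 1 of Moreno et al. (2021).

**Lemma 1.** *The $H$-component mixtures are exactly the normalizations of the nonzero sums $\sum_i\Lambda(F_i)$ with at most $H$ scores. Each mixture is itself such a sum.*

*Proof.* For $c>0$ we have $c\Lambda(y)=\Lambda(c^\beta y+\Lambda^{-1}(c))$, so positive factors can be absorbed into scores. ∎

For $1\le r\le\infty$, let
$$
e_n(p)=\inf_q\|p-q\|_{L^r[0,1]},
$$
where $q$ ranges over $H$-component mixtures. Theorems 1 and 2 hold under both of the following conventions:

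- all components use the grid $t_l=l/n$;
- each component chooses its own $n+1$ points in $[0,1]$, depending on $p$.

We prove upper bounds for the first and lower bounds for the second. All asymptotics are as $n\to\infty$ with the other parameters fixed.

## 4 Approximation Theory for Mixtures

We begin with a heuristic for the exponent $3H$.

**Example 1.** Take $\alpha=1$, polynomial scores of degree $n$, and the target $t^2$ on $[-1,1]$. Suppose $e^{T(t)}$ reproduces $t^2$ for $1/n\lesssim|t|\le1$ and is negligible elsewhere on $\mathbb R$. Then $n^{-2}e^{T(nt)}$ has a score of the same degree and reproduces $t^2$ for $n^{-2}\lesssim|t|\le1/n$. After $H$ steps only $|t|\lesssim n^{-H}$ is missed, and this interval has mass about $n^{-3H}$.

### 4.1 Theory for a Single Component

We measure ranges of scales by $\lambda(E)=\int_E dt/|t|$. Each component in Example 1 serves a set of $\lambda$-measure $2\log n$. The next result says that once a score has served this much, in any arrangement, it looks like a polynomial of bounded degree at all smaller scales.

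Call a score *$A$-moderate* if $|F|\le n^A$ on a subset of $[0,1]$ of measure at least $n^{-A}$.

**Proposition 1.** *Given $A,\eta>0$, there is $D$ such that the following holds for large $n$. For every $A$-moderate score $F$ and every $a\in[0,1]$, there are $v\ge0$ and a real polynomial $T$ of degree at most $D$ with*
$$
\lambda\{t:\ v<|t|\le1,\ |F(a+t)|\le n^A\}\le(2+3\eta)\log n, \tag{1}
$$
$$
|F(a+t)-T(t)|\le n^{-A}\qquad\text{for }|t|\le v. \tag{2}
$$

*Proof.* See Appendix A.1. ∎

### 4.2 Smooth Densities

Let $s>0$ and let $m$ be the largest integer strictly below $s$. The $C^s$ norm bounds the derivatives of order at most $m$ and the $(s-m)$-Hölder constant of the $m$th derivative.

Let $\mathcal P^s$ be the set of densities on $[0,1]$ that extend to nonnegative functions on $\mathbb R$ of $C^s$ norm at most $L$. We fix $L\ge2$ large enough that $\mathcal P^s$ contains the normalizations of $(t-\frac12)^2+\delta^2$ for $0\le\delta\le1$.

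**Theorem 1.** *Let $s>0$, $1\le r\le\infty$, $1\le\alpha\le2$ and $H\ge1$, with $(\alpha,H)\ne(3/2,3)$. Then $\sup_{p\in\mathcal P^s}e_n(p)=n^{-\theta+o(1)}$, where*
$$
\theta=\begin{cases}s,&\text{if }\alpha=2,\text{ or if }\alpha=3/2\text{ and }H\ge4,\\[2pt] \min\{s,\ (2+1/r)H\},&\text{otherwise.}\end{cases}
$$

*Proof.* See Appendices A.4 and B.5. ∎

**Corollary 1.** *For $\alpha\in[1,2)\setminus\{3/2\}$, the least number of components that attains the $L^1$ rate $n^{-s+o(1)}$ on $\mathcal P^s$ is $\lceil s/3\rceil$.*

### 4.3 Densities with Sparse Support

We next consider one fixed target. Let $a_1,\dots,a_J\in(0,1)$ be distinct, with $J\ge1$. Let $U$ be a union of connected components of $\mathbb R\setminus\{a_1,\dots,a_J\}$ that adjoins each $a_j$ on $\nu_j\in\{1,2\}$ sides. Suppose
$$
p(t)=\mathbf 1_U(t)\,\psi(t)\prod_{j}|t-a_j|^{\kappa_j},\qquad \kappa_j>0, \tag{3}
$$
with $\psi$ positive and $C^\infty$ on $\mathbb R$. Thus $\nu_j=1$ at an edge of the support and $\nu_j=2$ at an isolated zero.

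**Theorem 2.** *Let $p$ be a density of the form (3). Assume that $\alpha=1$ or that no $\beta\kappa_j$ is an integer. Then for all $H\ge1$ and $1\le r\le\infty$,*
$$
e_n(p)=n^{-\theta H+o(1)},\qquad \theta=\min_j\frac{2}{\nu_j}\Big(\kappa_j+\frac1r\Big).
$$

*Proof.* See Appendices A.3 and B.4. ∎

For instance, let $p=[1+F]_+$ be a kernel sparsemax density for which $1+F$ has zeros in $[0,1]$, all simple and interior. Then $\kappa_j=\nu_j=1$. For every $\alpha<2$, the best $H$-component mixture approximates $p$ with $L^1$ error $n^{-4H+o(1)}$.

### 4.4 Locations in Higher Dimension

On $[0,1]^d$, define $\mathcal P^s$ and $e_n$ in the same way, using the Gaussian kernel and the grid $\{0,1/n,\dots,1\}^d$.

**Theorem 3.** *For all $d,H\ge1$, $s>0$, $1\le r\le\infty$ and $\alpha\in[1,2)\setminus\{3/2\}$,*
$$
n^{-\min\{s,(2+1/r)H\}-o(1)}\le\sup_{p\in\mathcal P^s}e_n(p)\le n^{-2Hs/(2H+s)+o(1)}.
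$$

*Proof.* See Appendix B.6. ∎

The two exponents are within a factor of three. For $r=\infty$, both tend to $2H$ as $s\to\infty$.

### 4.5 Using Mixtures for Continuous Attention

The distance $\|p-q\|_1$ is the largest context error over value functions with $|V|\le1$. Suppose that kernel softmax attention over time has $N$ inducing points in total. Spent on one density, they give worst-case context error $N^{-\min\{s,3\}+o(1)}$. Split among a fixed number $H$ of components, they give $N^{-\min\{s,3H\}+o(1)}$.

Kernel sparsemax already has the best exponent on $\mathcal P^s$ with one component. In our construction for the other families, components are assigned to ranges of scales around the zeros, and each one serves all the zeros simultaneously.

## 5 Discussion

Mixing and kernel expansion do different jobs near a zero of the target. The number of inducing points sets the range of scales that one component can resolve. Mixing places several such ranges end to end. The exceptions occur where the deformed exponential can produce the zero exactly: $t^2=[t^2]_+$ for $\alpha=2$, and $t^2=[t]_+^2+[-t]_+^2$ for $\alpha=3/2$.

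### 5.1 Limitations and Future Work

For $(\alpha,H)=(3/2,3)$, our proofs only place the exponent between $\min\{s,6+3/r\}$ and $s$. The exact exponent for $d\ge2$ is also open.

The lower bounds use a fixed bandwidth and inducing points inside the domain. They concern densities, so they do not apply to signed combinations of attention heads. The upper bounds do not control the kernel weights, which can be very large. We make no claim that training finds these mixtures, and we report no experiments.

## A Proofs Related to the Lower Bounds

In both appendices $n$ is large. Constants $c,C$ may depend on the fixed parameters, on auxiliary exponents such as $A$ and $\eta$, and on the target in Theorem 2. They do not depend on $n$, on the scores, or on the member of $\mathcal P^s$.

### A.1 Proof of Proposition 1

We first bound a moderate score in the complex plane. We then show that this bound improves on smaller circles, at a speed set by how often the score is small on the real axis.

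We use the Turán–Nazarov inequality (Nazarov, 1993). If $E(t)=\sum_{l=1}^Nc_le^{\mu_lt}$ with complex $c_l,\mu_l$, and $Y$ is a subset of positive measure of an interval $J$, then
$$
\sup_J|E|\le e^{|J|\max_l|\operatorname{Re}\mu_l|}\big(C|J|/|Y|\big)^{N-1}\sup_Y|E|, \tag{4}
$$
with $C$ absolute. By taking limits, (4) also allows terms $(c+c't)e^{\mu t}$, each counted twice.

**Lemma 2.** *An $A$-moderate score satisfies $|F(z)|\le e^{Cn\log n}$ for complex $|z|\le5$.*

*Proof.* Assume $F$ is not constant. We have $F'(t)=e^{-t^2/2\sigma^2}E(t)$, where
$$
E(t)=\sum_{l=0}^n(c_l+c_l't)e^{t_lt/\sigma^2}.
$$
By Rolle's theorem $E$ has at most $2n+1$ real zeros, so $F$ has at most $2n+2$ intervals of monotonicity. Hence $\int_{\{|F|\le n^A\}}|F'|\le4(n+1)n^A$. By Markov's inequality, $|E|\le n^C$ on a subset of $[0,1]$ of measure at least $n^{-A}/2$. Now (4) gives $M_0:=\max_{[0,1]}|E|\le e^{Cn\log n}$.

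Let $M_1$ and $M_2$ be the maxima of $|E|$ on the discs with center $1/2$ and radii $1/4$ and $6$. Applying (4) along each line through $1/2$ gives $M_2\le e^{Cn}M_1$. The two-constants theorem, in the larger disc slit along $[0,1]$, gives $M_1\le M_0^\vartheta M_2^{1-\vartheta}$ with $\vartheta>0$ absolute. Thus $M_2\le e^{Cn}M_0$. Integrating $F'$ from a point where $|F|\le n^A$ proves the lemma. ∎

*Proof of Proposition 1.* Fix a smooth convex nondecreasing function $\Xi\ge0$ with $y-1\le\Xi(y)\le y_+$. Put
$$
\phi(z)=\Xi\big(\log|n^{-A}F(a+z)|\big).
$$
This function is smooth, nonnegative and subharmonic, and it vanishes wherever $|F(a+z)|\le n^A$. By Lemma 2, $\phi\le N:=Cn\log n$ on $|z|\le e$.

Let $I(\tau)=\int_0^{2\pi}\phi(e^{\tau+i\vartheta})^2d\vartheta$, which is nondecreasing. Let $j(\tau)\in\{0,1,2\}$ count the points $t=\pm e^\tau$ at which $|F(a+t)|\le n^A$. When $j\ge1$, these points cut the circle into arcs of angle $2\pi/j$ with $\phi=0$ at their ends. Wirtinger's inequality therefore gives $\int\phi_\vartheta^2\ge(j/2)^2\int\phi^2$. Since $\phi_{\tau\tau}\ge-\phi_{\vartheta\vartheta}$,
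$$
I''\ge2\int(\phi_\tau^2+\phi_\vartheta^2)\,d\vartheta\ge2\int\Big(\phi_\tau^2+\frac{j^2}4\phi^2\Big)d\vartheta\ge\max\Big\{jI',\ \frac j2I\Big\}. \tag{5}
$$

If $\int_{-\infty}^0j\le2\log N+1$, take $v=0$ and $T=F(a)$. Otherwise choose $\tau_1<\tau_0<0$ with
$$
\int_{\tau_0}^0j=2\log N,\qquad\int_{\tau_1}^{\tau_0}j=1.
$$
By convexity, $I'(0)\le I(1)\le2\pi N^2$. The first bound in (5) then gives $I'(\tau_0)\le2\pi$. The second gives $\frac12I(\tau_1)\le I'(\tau_0)-I'(\tau_1)\le2\pi$.

By subharmonicity, $\phi\le C$ on $|z|\le w:=e^{\tau_1}/2$. So $|F(a+z)|\le Cn^A$ there. Put $v=wn^{-\eta}$. Cauchy's estimates give (2) for the Taylor polynomial of degree $D=\lceil2A/\eta\rceil$. The measure in (1) is at most $2\log N+1+2\log2+2\eta\log n$, which is at most $(2+3\eta)\log n$. ∎

### A.2 Two Reductions

We may assume $r<\infty$. The lower bounds for $r=\infty$ then follow from $\|\cdot\|_\infty\ge\|\cdot\|_r$ by letting $r\to\infty$.

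**Discarding components.** Let $q=\sum_i\Lambda(F_i)$ be a mixture, and fix a constant $L'\ge2\sup p$. Since $\int q=1$, each set $\{F_i>n^A\}$ has measure at most $n^{-A}$. If $F_i$ is not $A$-moderate, it follows that $\Lambda(F_i)\le n^{-A}$ outside a set of measure $2n^{-A}$. Hence
$$
\tilde q=\min\Big\{L',\sum_{F_i\ A\text{-moderate}}\Lambda(F_i)\Big\}\quad\text{satisfies}\quad\|p-\tilde q\|_r\le\|p-q\|_r+Cn^{-A/r}. \tag{6}
$$

**Polynomials of bounded degree.** If $T=\sum_{j\le D}c_jt^j$, then outside a set of $\lambda$-measure at most $C_D$,
$$
\tfrac12\max_j|c_jt^j|\le|T(t)|\le(D+1)\max_j|c_jt^j|. \tag{7}
$$
Indeed, two nonzero terms are within a factor $2D$ of each other only on a set of $\lambda$-measure at most $4\log(2D)$.

### A.3 Proof of the Lower Bound in Theorem 2

The idea is that the components must together serve almost every scale down to a cutoff $\delta$. Proposition 1 limits the share of each.

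Fix one zero $a$, with parameters $\kappa$ and $\nu$. Let $\omega>2H/\nu$ and $\delta=n^{-\omega}$. Suppose that for infinitely many $n$ some mixture has error at most $\delta^{\kappa+1/r}$. Take $A>\omega(\kappa r+1)$. By (6), $\|p-\tilde q\|_r\le C\delta^{\kappa+1/r}$.

Move $a$ to the origin. For a small fixed $t_*$, we have $p\asymp|t|^\kappa$ on $W=U\cap\{\delta\le|t|\le t_*\}$. Also $\lambda(W)=\nu\omega\log n-O(1)$, and
$$
\lambda\{t\in W:|p-\tilde q|>p/2\}\le C\int_W|p-\tilde q|^r|t|^{-\kappa r-1}dt\le C.
$$
Every other point of $W$ lies in one of the sets
$$
E_i=\{t\in W:\ p/(2H)\le\Lambda(F_i)\le2p\},\qquad F_i\text{ moderate}.
$$
On $E_i$ we have $|F_i|\le C\log n\le n^A$. Take $v_i,T_i$ from Proposition 1. We claim that $E_i'=E_i\cap\{|t|\le v_i\}$ has bounded $\lambda$-measure.

Suppose $\beta>0$. Since $n^{-A}=o(\delta^\kappa)$, (2) gives $1+\beta T_i\asymp|t|^{\beta\kappa}$ on $E_i'$. By (7), outside a set of bounded measure, one monomial of $1+\beta T_i$ is then comparable to $|t|^{\beta\kappa}$. As $\beta\kappa$ is not an integer, each monomial has this property only on a set of bounded $\lambda$-measure.

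Suppose $\beta=0$. Then $\Phi=T_i-\kappa\log|t|$ is bounded on $E_i'$. The polynomial $t\Phi'=tT_i'-\kappa$ has constant term $-\kappa$. By (7), $|t\Phi'|\ge\kappa/2$ outside a set of bounded measure. Since $\Phi$ has at most $D+2$ intervals of monotonicity, $\int_{E_i'}|t\Phi'|\,d\lambda\le C$. This proves the claim.

Combining the claim with (1) and summing over $i$ gives $\nu\omega\le(2+3\eta)H$. This is false for small $\eta$. Letting $\omega\downarrow2H/\nu$ and minimizing over the zeros completes the proof. ∎

### A.4 Proof of the Lower Bound in Theorem 1

**Step 1: the exponent is at most $s$.** It suffices to take $r=1$. Fix $\eta>0$ and $A>(1+\eta)s$. By Lemma 2, a moderate score is within $n^{-A}$ on $[0,1]$ of a polynomial of degree at most $N=Cn\log n$.

The class $\{\min(L',\Lambda(T)):\deg T\le N\}$ is a monotone image of a vector space, so its pseudo-dimension is at most $N+1$. A class of $[0,L']$-valued functions of pseudo-dimension $N+1$ has an $L^1$ $\epsilon$-net of size $\exp(CN\log(1/\epsilon))$ for $\epsilon\le1/2$ (Haussler, 1992). Hence all the functions $\tilde q$ in (6) are covered by $\exp(Cn\log^2n)$ balls of radius $Cn^{-A}$.

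Let $M=\lceil n^{1+\eta}\rceil$, and let $\chi\ne0$ be smooth, of mean zero, and supported in $(0,1)$. For small $c$, the densities $1+cM^{-s}\sum_{j=0}^{M-1}\pm\chi(Mt-j)$ lie in $\mathcal P^s$. By the Gilbert–Varshamov bound, $e^{c'M}$ of them are $c'M^{-s}$-separated in $L^1$. This exceeds the number of balls, so (6) shows that one of them has $e_n(p)\ge c''M^{-s}$.

**Step 2: $\alpha\notin\{3/2,2\}$.** Apply Appendix A.3 to $p=12(t-\frac12)^2$, for which $\kappa=\nu=2$.

**Step 3: $\alpha=3/2$ and $H\le2$.** Here we lift the double zero slightly. Move $1/2$ to the origin and take $p=(t^2+\delta^2)/Z$, where $\delta=n^{-\omega}$, $\omega>H$, and $Z\asymp1$ normalizes. Suppose that for infinitely many $n$ some mixture has error at most $\delta^{2+1/r}/\log n$. Take $A>\omega(2r+1)$ and $0<3\eta<\omega-H$.

Call $t$ *good* if $|p-\tilde q|\le\delta^2/\sqrt{\log n}$. By (6), the other points have Lebesgue measure $o(\delta)$, and hence $\lambda$-measure $o(1)$ in $|t|\ge\delta$. For moderate scores put $g_i=\sqrt Z(1+F_i/2)$. Uniformly over good points,
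$$
\sum_i[g_i(t)]_+^2=t^2+\delta^2+o(\delta^2). \tag{8}
$$
Say that component $i$ is *active* at a good point if $g_i>0$ there. In that case $|F_i|\le C$. By Proposition 1, $g_i$ is within $Cn^{-A}$ of a polynomial $T_i$ of degree at most $D$ on $|t|\le v_i$. Put $S_i(y)=T_i(\delta y)/\delta$.

We claim that the good points with $\delta\le|t|\le v_i$ at which only $i$ is active have bounded $\lambda$-measure. At these points $S_i(y)^2-1-y^2=o(1)$, where $y=t/\delta$. The squares of real polynomials of degree at most $D$ form a closed set that omits $1+y^2$. So some coefficient of $S_i^2-1-y^2$ has modulus at least $c_D>0$. As $|y|\ge1$, the claim follows from (7).

If only one score is moderate, the claim and (1) give $2\omega\le2+3\eta$, a contradiction. This settles $H=1$.

Otherwise there are two moderate scores, and we may assume $v_1\ge v_2$. Outside a set of bounded $\lambda$-measure, every point with $\max(v_2,\delta)<|t|\le1/2$ either has component 2 active, or has component 1 active and $|t|>v_1$. By (1),
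$$
2\log\frac1{\max(v_2,\delta)}\le2(2+3\eta)\log n+C.
$$
Hence $v_2/\delta\to\infty$. By (8), $[S_1]_+^2+[S_2]_+^2\to1+y^2$ in measure on every bounded interval.

Pass to a subsequence along which each $S_i$ either converges, or has coefficient norm tending to infinity with $S_i/\|S_i\|$ convergent. In the second case the normalized limit must be nonpositive, so $[S_i]_+\to0$ almost everywhere. We obtain real polynomials $R_1,R_2$, possibly zero, with
$$
[R_1]_+^2+[R_2]_+^2=1+y^2\quad\text{on }\mathbb R.
$$
Neither can be nonpositive on an interval, because $1+y^2$ is not a square. So both are nonnegative and $R_1^2+R_2^2=1+y^2$. They then have degree at most one, and being nonnegative they are constant. This is a contradiction. Letting $\omega\downarrow H$ finishes the proof. ∎

## B Proofs Related to the Upper Bounds

### B.1 Reduction to Polynomial Scores

Put $\xi=1/(n\sigma^2)$, $x=(e^{\xi t}-1)/\xi$ and $G=e^{-t^2/2\sigma^2}$. Then $k(t,l/n)$ is a positive multiple of $G\cdot(1+\xi x)^l$. The grid expansions are therefore the products of $G$ with polynomials in $x$ of degree at most $n$.

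As $n\to\infty$, the inverse map $t(x)$ converges to the identity on $[-5,5]$ together with all its derivatives. The image of $[0,1]$ lies in $[0,2]$. We regard targets as functions of $x$, multiplied by a nonnegative smooth cutoff that equals one on $[-4,4]$. This preserves the relevant derivative bounds, uniformly in $n$.

Suppose a target is approximated on $[0,2]$ by $\sum_i\Lambda(T_i)$, where $\deg T_i\le n/2$ and $T_i\le C$ on $[0,2]$. For any $A$, Jackson's theorem gives a polynomial $T_*$ of degree at most $n/2$ with $|GT_*-1|\le n^{-A}$ on $[0,2]$. Then $f_i=GT_*T_i$ is a grid expansion. Since $y\Lambda'(y)$ is bounded on each half-line $(-\infty,C]$,
$$
|\Lambda(f_i)-\Lambda(T_i)|\le Cn^{-A}.
$$
Normalizing gives a mixture by Lemma 1, and it multiplies a small error by at most a constant.

It thus suffices to construct polynomial scores that are bounded above. Constant factors in their degree do not affect the exponents. The same reduction works coordinatewise in dimension $d$.

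### B.2 Green Function Estimates

Let $K\subset[-4,4]$ be a finite union of nondegenerate closed intervals, with equilibrium measure $\mu$. Its Green function is
$$
\Gamma_K(z)=\int\log|z-t|\,d\mu(t)-\log\operatorname{cap}K.
$$
It is continuous, zero on $K$, and positive and harmonic off $K$. It decreases when $K$ grows, and $\mu$ has no atoms (Ransford, 1995). The formula shows that $\Gamma_K(x+iy)$ is even in $y$ and increasing in $|y|$.

If $x$ lies in an interval $J\subset K$, comparison with the Green functions of $[-4,4]$ and $J$ gives
$$
cy\le\Gamma_K(x+iy)\le C\sqrt{y/|J|}\qquad(0<y\le1). \tag{9}
$$
The lower bound improves where $K$ is thin.

**Lemma 3.** *Let $x\in K$ and $0<w\le\ell\le1$. Suppose $K\cap[x-\ell,x+\ell]$ is covered by $k$ intervals of length $w$. Put $\ell_*=\ell\,(1+\log(\ell/w))^{-k-1}$.*

*(a) For $0<y\le w$, we have $\Gamma_K(x+iy)\ge c_k\ell_*\,y/w$.*

*(b) Suppose also that $0<|x-a|\le w$ and that $K\cap[a-4w,a+4w]$ lies on one side of $a$. Then for $0<y\le|x-a|$, we have $\Gamma_K(x+iy)\ge c_k\ell_*\,y/\sqrt{w|x-a|}$.*

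*Proof.* (a) Let $\Psi(y)=\Gamma_K(x+iy)$, and let $M(R)$ be the mean of $\Gamma_K$ on the circle $|z-x|=R$. The Herglotz representation in the upper half-plane shows that $\Psi(y)/y$ is nonincreasing. Also
$$
M(R)=\int\log\max(R,|t-x|)\,d\mu-\log\operatorname{cap}K\le\Psi(R)\le CM(R),
$$
where the last step is Harnack's inequality. Together these give $M(eR)\le CM(R)$.

The values of $\log R\in[\log w,\log\ell]$ for which the circle meets $K$ are covered by $k$ intervals of length $\log2$. Across each of these, $M$ grows by at most a constant factor. On each of the at most $k+1$ remaining intervals, $M$ is nonnegative and affine in $\log R$. By the doubling bound, it grows there by a factor of at most $C(1+\text{length})$.

Since $M(\ell)\ge c\ell$ by (9), we get $\Psi(w)\ge M(w)\ge c_k\ell_*$. Now use $\Psi(y)\ge(y/w)\Psi(w)$.

(b) By symmetry assume $x>a$. The function $\zeta\mapsto\Gamma_K(a+w\zeta^2)$ is positive and harmonic on the upper half of the disc $|\zeta|<2$. The preimage of $x+iw$ lies in a fixed compact subset of this half-disc. By Harnack's inequality and the Hopf barrier, the function is at least $c\Psi(w)\operatorname{Im}\zeta$ for $|\zeta|\le3/2$. The preimage of $x+iy$ has $|\zeta|\le3/2$ and $\operatorname{Im}\zeta\ge cy/\sqrt{w(x-a)}$. ∎

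### B.3 Constructing One Component

Let $U\subset\mathbb R$ be open. Let $\rho:U\to(0,1]$ be 1-Lipschitz with $\rho\le\operatorname{dist}(\cdot,U^c)$. Suppose that on $U\cap[-4,4]$ a smooth function $P$ satisfies
$$
0\le P\le C,\qquad|P^{(j)}|\le C_jP\rho^{-j}\quad(j\ge1). \tag{10}
$$

Choose a maximal family of points $x_\iota\in U$ such that the intervals of radius $\rho_\iota/10$ about them are disjoint, where $\rho_\iota=\rho(x_\iota)$. By maximality and the Lipschitz property, the intervals of radius $\rho_\iota/4$ cover $U$. The closed intervals $I_\iota$ of radius $\rho_\iota/2$ have bounded overlap, and $\rho_\iota/2\le\rho\le3\rho_\iota/2$ on $I_\iota$.

Let $b(y)=e^{-1/(1-y^2)}\mathbf 1_{|y|<1}$. Put $b_\iota(x)=b(2(x-x_\iota)/\rho_\iota)$ and $\varphi_\iota=b_\iota/\sum_{\iota'}b_{\iota'}$. From $|b^{(j)}|\le C_jb|\log b|^{2j}$ we obtain, for any fixed $A$,
$$
|\varphi_\iota^{(j)}|\le C_j(\varphi_\iota+n^{-A})(\rho^{-1}\log^2n)^j. \tag{11}
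$$
From now on we use only indices for which $I_\iota$ meets $[0,2]$.

**Lemma 4.** *Fix $A,\eta>0$. Let $\mathcal N$ be a nonempty set of indices with $\rho_\iota\ge n^{-A}$. Put $K=\bigcup_{\mathcal N}I_\iota$ and $R=P\sum_{\mathcal N}\varphi_\iota$. Suppose*
$$
\Gamma_K\big(x+i\rho(x)n^{-\eta}\big)\ge n^{\eta-1}\qquad\text{for all }x\in K. \tag{12}
$$
*Then some real polynomial $T$ of degree at most $n$ satisfies $T\le C$ and $|\Lambda(T)-R|\le Cn^{-A}$ on $[0,2]$.*

*Proof.* We first build a nonnegative barrier polynomial. We then approximate the ideal score with an error controlled by the barrier. Subtracting a multiple of the barrier makes the large errors negative, where $\Lambda$ suppresses them.

*The barrier.* Let $N=\lfloor n/2\rfloor$. Divide $\mu$ into $N$ consecutive pieces of equal mass and choose a point $u_l$ in each. Put $B_0(z)=(\operatorname{cap}K)^{-N}\prod_l(z-u_l)$. The distribution functions of $\sum_l\delta_{u_l}$ and $N\mu$ differ by at most one. Integrating by parts, for $z=u+iy$ with $|u|\le4$ and $0<|y|\le1$,
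$$
\big|\log|B_0(z)|-N\Gamma_K(z)\big|\le2\log(9/|y|). \tag{13}
$$
For $x\in K$, (9) and (13) give $|B_0(x)|\le|B_0(x+in^{-A-2})|\le n^{C_1}$. So $B=n^{-2C_1}B_0^2$ is nonnegative on $\mathbb R$ and at most one on $K$. By (12) and (13), $|B|\ge\exp(n^\eta/2)$ on
$$
Y=\{u+iy:\ u\in K,\ \rho(u)n^{-\eta}\le|y|\le1\}.
$$

*The ideal score.* Let $\epsilon=n^{-A}$ and $g=\Lambda^{-1}(R+\epsilon)-\Lambda^{-1}(\epsilon)$. This function is smooth and supported in $K$. By (10) and (11),
$$
|R^{(j)}|\le C_j(R+\epsilon)(\rho^{-1}\log^2n)^j.
$$
For $j\ge1$, the $j$th derivative of $\Lambda^{-1}$ is $O(y^{-j})$ on $(0,C]$. The chain rule therefore gives $|g^{(j)}|\le C_jn\rho^{-j}$ on $K$ for all $j\ge0$.

Fix an integer $M>(2A+1)/\eta$ and a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put
$$
\tilde g(u+iy)=\chi(y)\sum_{j\le M}g^{(j)}(u)\frac{(iy)^j}{j!}.
$$
For real $x$, the Cauchy–Pompeiu formula gives
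$$
g(x)=\frac1\pi\iint_{K\times[-1,1]}\frac{\bar\partial\tilde g(z)}{x-z}\,du\,dy.
$$
For $|y|\le1/2$ we have $|\bar\partial\tilde g|\le|g^{(M+1)}(u)||y|^M$. Since $|x-z|\ge|y|$, the part of the integral outside $Y$ is at most $Cn^{1+A-\eta M}\le\epsilon$.

On $Y$ we have $|\bar\partial\tilde g|/|y|\le n^C$, and we write
$$
\frac1{x-z}=\frac{B(z)-B(x)}{(x-z)B(z)}+\frac{B(x)}{(x-z)B(z)}.
$$
The first term integrates to a polynomial in $x$ of degree less than $n$. Call its real part $T_0$. The second term contributes at most $\epsilon B(x)$. Thus $|g-T_0|\le\epsilon+\epsilon B$ on $\mathbb R$.

*The component.* Put $T=\Lambda^{-1}(\epsilon)+T_0-\epsilon B$. Then
$$
T\le\Lambda^{-1}(R+\epsilon)+\epsilon\ \text{ on }\mathbb R,\qquad T\ge\Lambda^{-1}(R+\epsilon)-3\epsilon\ \text{ on }K.
$$
The lemma follows because $R=0$ off $K$, and $\Lambda$ is nonnegative, nondecreasing and Lipschitz on $(-\infty,C]$. ∎

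In Appendices B.4 and B.5 we fix $0<\eta<1/3$, put $h=n^{-1+3\eta}$, and take $A$ sufficiently large. Components that receive no indices are omitted.

### B.4 Proof of the Upper Bound in Theorem 2

This argument does not use the condition on $\beta\kappa_j$, and it allows zeros anywhere in $[0,2]$. Fix $\rho_0\le1/2$ such that the zeros are more than $20\rho_0$ apart. Let $P=p$ and $\rho=\min\{\rho_0,\operatorname{dist}(\cdot,\{a_j\})\}$ on $U$. Then (10) holds.

If $a_j$ is the zero nearest to $x_\iota$, put $w_i=\rho_0h^{2i/\nu_j}$ for $0\le i\le H$. Assign $\iota$ to the least $i\ge1$ with $\rho_\iota\ge w_i$, and discard it if there is none. Let $K_i$ be the union of the intervals assigned to $i$.

We check (12) at $x\in K_i$. If $\rho(x)\ge\rho_0/2$, it follows from (9). Otherwise $\rho(x)=|x-a_j|\in[w_i/2,2w_{i-1}]$ for some $j$. Lemma 3 applies with $\ell=2\rho_0$, $w=2w_{i-1}$ and $k=2$. Using part (a) if $\nu_j=2$ and part (b) if $\nu_j=1$, we get
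$$
\Gamma_{K_i}(x+i\rho n^{-\eta})\ge\frac{cn^{-\eta}}{\log^Cn}\Big(\frac{w_i}{w_{i-1}}\Big)^{\nu_j/2}=\frac{chn^{-\eta}}{\log^Cn}\ge n^{\eta-1}.
$$

Lemma 4 now supplies the components. The discarded intervals lie within $2w_H$ of the zeros. The $L^r$ norm of $p$ on them is at most $C\sum_jh^{2H(\kappa_j+1/r)/\nu_j}$. Let $\eta\downarrow0$. ∎

### B.5 Proof of the Upper Bound in Theorem 1

**The cases with exponent $s$.** By Jackson's theorem and a constant shift, some polynomial $R$ of degree at most $n$ satisfies $R\ge0$ and $|R-p|\le Cn^{-s}$ on $[-4,4]$. For $\alpha=2$, use $R=\Lambda(R-1)$.

For $\alpha=3/2$, Chebyshev's growth bound gives $|R(x)|\le C(|x|/2)^n$ for $|x|\ge4$. So $R+C(x^2/8)^n$ is nonnegative on $\mathbb R$, and it is within $C2^{-n}$ of $R$ on $[0,2]$. It is therefore a sum of two squares of polynomials of degree at most $n$. Each square takes two components, since $T^2=\Lambda(2T-2)+\Lambda(-2T-2)$.

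**The general construction.** This works for every $\alpha$ and $H$. We introduce two length scales: a scale $\ell$ on which the target has boundedly many near-zeros, and a scale $\rho$ on which it is nearly constant. Each component then refines the resolution by the local factor $h/\ell$.

Lowering $s$ if necessary, assume $s\le(2+1/r)H$. Convolve $p$ at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m$ vanish. Add a suitable multiple of $h^s$. The result $P$ satisfies
$$
P\ge h^s,\qquad|P-p|\le Ch^s,\qquad\|P\|_{C^s}\le C,\qquad|P^{(j)}|\le C_jh^{s-j}\quad(j>m).
$$

*Step 1: the outer scale.* Let
$$
\ell(x)=\max_{0\le j\le m}|P^{(j)}(x)|^{1/(s-j)}\in[h,C].
$$
Taylor's formula gives
$$
|P^{(j)}(y)-P^{(j)}(x)|\le\sum_{j<l\le m}\ell(x)^{s-l}|y-x|^{l-j}+C|y-x|^{s-j}.
$$
Hence $\ell(y)\le C(\ell(x)+|y-x|)$. Fix a small $c_1>0$ and put $J(x)=[x-c_1\ell(x),x+c_1\ell(x)]$. If $j_0$ attains the maximum defining $\ell(x)$, the same estimate shows that $|P^{(j_0)}|$ is positive and varies by a factor of at most two on $J(x)$. In particular $\ell\asymp\ell(x)$ on $J(x)$.

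*Step 2: the inner scale.* Let $\rho(x)$ be the largest $R\le h$ such that $\max P\le2\min P$ on $[x-R,x+R]$. It is positive and 1-Lipschitz.

On $[x-\rho,x+\rho]$, the degree-$m$ Taylor polynomial at $x$ is bounded by $2P(x)+C\rho^s\le CP(x)$. Equivalence of norms on polynomials of degree $m$ gives $|P^{(j)}(x)|\rho^j\le CP(x)$ for $j\le m$. For $j>m$ we have $h^{s-j}\le P\rho^{-j}$. So (10) holds with $U=\mathbb R$.

*Step 3: $P$ is small where $\rho<h$.* We show that at such points
$$
P\le C\ell^{s-2}\rho^2\quad\text{if }s>2,\qquad P\le Ch^s\quad\text{if }s\le2. \tag{14}
$$
On $[x-10\rho,x+10\rho]$, $P$ is within $\Delta$ of an affine function that equals $P(x)$ at $x$. Here $\Delta=C\ell^{s-2}\rho^2$ if $s>2$, and $\Delta=Ch^s$ otherwise. Since $P\ge0$, the slope is at most $(P(x)+\Delta)/(10\rho)$ in modulus. Thus $|P-P(x)|\le P(x)/10+2\Delta$ on $[x-\rho,x+\rho]$.

When $\rho<h$, we have $\max P=2\min P$ on that interval. So $|P-P(x)|\ge P(x)/4$ somewhere in it. Hence $P(x)\le C\Delta$, which is (14).

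*Step 4: $\rho$ is small only near a few points.* Fix $J=J(x_0)$ with its index $j_0$. Let $X$ consist of the endpoints of $J$ and the zeros in $J$ of $P^{(j)}$ for $j<j_0$. By Rolle's theorem, $|X|\le m^2+2$. We claim that
$$
\rho(x)\ge\min\{h,\ 6^{-m}\operatorname{dist}(x,X)\}\qquad(x\in J). \tag{15}
$$
Let $0<R\le\operatorname{dist}(x,X)$ and $j<j_0$. Suppose $|P^{(j+1)}|$ takes values in $[M,2M]$ on $[x-R,x+R]$. Since $P^{(j)}$ has no zero in the interior, $|P^{(j)}(x)|\ge MR$. Within distance $R/6$ of $x$ it changes by at most $MR/3$, so its modulus varies there by a factor of at most two. Descending from $j=j_0-1$ to $j=0$ proves (15).

*Step 5: the components.* For $1\le i\le H$, put
$$
w_i(x)=\tfrac1{10}\,\ell(x)\,\big(h/\ell(x)\big)^i.
$$
These are nonincreasing in $i$, and $w_1=h/10$. Assign $\iota$ to the least $i$ with $\rho_\iota\ge w_i(x_\iota)$, and discard it if there is none. Let $K_i$ be the union of the intervals assigned to $i$. Since $|I_\iota|\le h\le\ell$, we have $\ell\asymp\ell(x_\iota)$ on $I_\iota$.

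On $K_1$ we have $\rho\ge h/20$, so (9) gives (12).

For $i\ge2$, we have $\rho<h$ and $cw_i\le\rho\le Cw_{i-1}$ on $K_i$. Fix $x\in K_i$. By (15), $K_i\cap J(x)$ is covered by boundedly many intervals of length $c_1w_{i-1}(x)$. Lemma 3(a) and the identity $\ell/w_{i-1}=h/w_i$ give
$$
\Gamma_{K_i}(x+i\rho n^{-\eta})\ge\frac{c\rho n^{-\eta}}{\log^Cn}\cdot\frac h{w_i}\ge\frac{chn^{-\eta}}{\log^Cn}\ge n^{\eta-1}.
$$
So Lemma 4 supplies one component for each $i$.

*Step 6: the discarded part.* Let $W$ be the union of the discarded intervals. On $W$ we have $\rho<h$ and $\rho\le Cw_H$. If $s\le2$, then $P\le Ch^s$ on $W$ by (14).

Suppose $s>2$, and consider $J=J(x_0)$ with $\ell=\ell(x_0)$. By (15) and (14),
$$
|W\cap J|\le C\ell(h/\ell)^H,\qquad P\le C\ell^s(h/\ell)^{2H}\ \text{ on }W\cap J.
$$
For $r=\infty$, the second bound is at most $Ch^s$, because $s\le2H$ and $h\le\ell$. For $r<\infty$, the inequality $sr\le(2r+1)H$ gives
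$$
\int_{W\cap J}P^r\le C\ell\cdot\ell^{sr}(h/\ell)^{(2r+1)H}\le C|J|\,h^{sr}.
$$
Cover $[0,2]$ by finitely many such intervals, with each point in at most two, and sum. We obtain $\|P\mathbf 1_W\|_{L^r[0,2]}\le Ch^s$.

The total error is at most $Ch^s+Cn^{-A}$. Let $\eta\downarrow0$. ∎

### B.6 Proof of Theorem 3

For the lower bound, take targets that depend only on the first coordinate. Given a mixture $q$, some line parallel to the first axis has $L^r$ error at most $\|p-q\|_r$. On this line, $q$ is a sum of at most $H$ terms $\Lambda(F_i)$ with one-dimensional grid scores. Normalize it and apply Theorem 1.

For the upper bound, use the reduction in Appendix B.1. Jackson's theorem gives a polynomial $P$ of degree at most $N_1$ in each variable with $0\le P\le2C_1$ and $|P-p|\le CN_1^{-s}$ on $[0,2]^d$.

Apply the construction of Appendix B.4 to the function $C_1y_+$, with $\kappa=\nu=1$ and $r=\infty$. It gives polynomials $R_1,\dots,R_H$ of degree at most $N_2$, bounded above on $[0,2]$, with
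$$
\Big|C_1y-\sum_i\Lambda(R_i(y))\Big|\le N_2^{-2H+o(1)}\qquad(0\le y\le2).
$$
The scores $R_i(P/C_1)$ have degree at most $N_1N_2$ in each variable. They approximate $p$ uniformly to within $CN_1^{-s}+N_2^{-2H+o(1)}$. Take $N_1\asymp n^{2H/(2H+s)}$ and $N_2\asymp n^{s/(2H+s)}$ with $N_1N_2\le n/2$. ∎
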